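# A Short Proof of C-Stationarity in the Penalty Limit of a Phase-Field Fracture Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Hehl, Mohammadi, Neitzel and Wollner on the optimal control of one time step of a planar phase-field fracture model. As the penalty parameter for the irreversibility condition tends to infinity, first order necessary points with bounded controls converge, along a subsequence, to a C-stationary point of the limit problem. As in the original work, the linearized operator is assumed to be uniformly coercive, and the Sobolev exponents lie in a small range supplied by elliptic regularity. Apart from textbook tools, the proof uses only three estimates for linear elliptic problems. All four complementarity relations follow from the non-negativity of one square. One original assertion, the weak convergence of the phase-fields in $W^{2,r}$, is proven when the initial phase-field has a non-negative normal derivative. This condition is missing from the original statement, and an example shows that it cannot simply be omitted.

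**Mathematics Subject Classification.** Primary 49K20; Secondary 49J40, 74R10.

**Keywords.** optimal control, phase-field fracture, penalization, regularization limit, C-stationarity.

## 1. Introduction

This note concerns a tracking type control problem for the phase-field fracture model of [2], in which the irreversibility of crack growth is enforced by the penalty term of [10]. Neitzel, Wick and Wollner introduced the problem in [11] and studied the convergence of its solutions for large penalty parameters in [12]. Further work on the penalized problem can be found in [7]. Hehl, Mohammadi, Neitzel and Wollner [8, Theorem 3.1] passed to the limit in the whole optimality system and arrived at C-stationarity. Their theorem is the subject of this note.

The proof in [8] imports the convergence of the states, the limiting variational inequality, and a uniform $L^r$ bound on the penalty term from [12, Corollary 3.10, Lemmas 3.1 and 3.8]. It then derives the remaining complementarity relations one at a time. We use none of these results.

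In Section 2, we state the problem and obtain every a priori bound by inserting a single test function. Dividing a test function by the degradation coefficient reduces the fractional regularity of the displacement to the case of constant coefficients. Hence no uniform Hölder or multiplier estimate for the phase-field is required.

In Section 3, we take the limit. The optimality system is obtained without the $L^r$ bound on the penalty term, without second derivatives of the phase-field, and without convergence of the linearized operators in norm. The complementarity relations reduce to one elementary fact: a non-negative polynomial $c_0+c_1t+c_2t^2$ with $c_2\le0$ is constant.

The individual devices have predecessors. Combining a truncation with the $W^{1,p}$ estimate of [9] follows [11], and testing with a power of the nonlinearity is classical, cf. [3]. For the obstacle problem, C-stationarity is derived by penalization in [10, 13], and the semicontinuity argument for the sign condition is standard in that setting. Closest to our last step is the Cauchy–Schwarz estimate for the cubic penalty in the proof of [1, Theorem 3.1]. Our square combines that estimate with the sign condition and the primal complementarity.

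Section 4 contains two examples. The first shows that the weak $W^{2,r}$ convergence asserted in [8] can fail unless the initial phase-field satisfies a boundary condition. This is the only assertion for which we add a hypothesis. The second shows that one step of the proof in [8], which our argument avoids, is not valid.

## 2. Problem Setting

### 2.1. Model Problem and Notation

Let $\Omega\subset\mathbb R^2$ be a bounded polygonal Lipschitz domain with $\partial\Omega=\Gamma\,\dot\cup\,\Gamma_D$. We assume that $\Omega\cup\Gamma$ is regular in the sense of Gröger [5] and that $\Gamma_D$ has positive length. The elasticity tensor $\mathbb C$ is constant, symmetric, and positive definite on symmetric matrices, and $e(u)$ is the symmetric gradient. We fix $\varepsilon,\alpha>0$, $\kappa\in(0,1)$, $\eta\ge0$ and $M\ge1$, and put $g(x)=(1-\kappa)x^2+\kappa$.

The exponents are any numbers with

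$$0<s<s_0,\qquad 2<p\le \frac{2}{1-s},\qquad r=\frac p2 .\tag{2.1}$$

Here $s_0\in(0,1/4]$ is determined in Section 2.2 and depends only on $\Omega,\Gamma,\mathbb C,\kappa,M$. Thus $H^{1+s}\hookrightarrow W^{1,p}$ and $1<r<4/3$. In [8], the exponent $r$ is called $q$, and the required regularity is likewise available only for some $p>2$.

With the subscript $D$ indicating a zero trace on $\Gamma_D$, we set

$$V=V_u\times V_\varphi=H^1_D(\Omega;\mathbb R^2)\times H^1(\Omega),\qquad Q=L^2(\Gamma;\mathbb R^2),$$

$$W_u=W^{1,p}_D\cap H^{1+s},\qquad W_\varphi=W^{2,r}.$$

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the integral pairing and the $L^2$ norm on $\Omega$. Elements of $V_u^*$ and $V_\varphi^*$ are regarded as elements of $V^*$.

The data are a desired displacement $u_d\in L^2(\Omega;\mathbb R^2)$ and an initial phase-field $\varphi^-\in W_\varphi$ with $|\varphi^-|\le M$. Since $W_\varphi\hookrightarrow L^\infty$, the last condition only fixes $M$.

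For $\mathbf u=(u,\varphi)\in W_D^{1,p}\times(H^1\cap L^\infty)$ and $\mathbf v=(v^u,v^\varphi)\in V$, define

$$\begin{aligned}
f(\mathbf u)&=\tfrac1\varepsilon(1-\varphi)-\eta(\varphi-\varphi^-)-(1-\kappa)\varphi\,\mathbb Ce(u):e(u)\in L^r,\\
\langle A(\mathbf u),\mathbf v\rangle&=(g(\varphi)\mathbb Ce(u),e(v^u))+\varepsilon(\nabla\varphi,\nabla v^\varphi)-(f(\mathbf u),v^\varphi),\\
R(\gamma;\varphi)&=\gamma[(\varphi-\varphi^-)^+]^3,\qquad \langle Bq,\mathbf v\rangle=(q,v^u)_Q .
\end{aligned}$$

For $\gamma>0$, the penalized control problem reads

$$\min_{q,\mathbf u}\ \frac12\|u-u_d\|^2+\frac\alpha2\|q\|_Q^2\quad\text{subject to}\quad A(\mathbf u)+R(\gamma;\varphi)=Bq.\tag{NLP$^\gamma$}$$

The linearizations are $R'(\gamma;\varphi)=3\gamma[(\varphi-\varphi^-)^+]^2$, acting by multiplication, and the bounded symmetric operator $A'(\mathbf u)\colon V\to V^*$ given by

$$\begin{aligned}
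\langle A'(\mathbf u)\mathbf d,\mathbf v\rangle={}&(g(\varphi)\mathbb Ce(d^u),e(v^u))+\varepsilon(\nabla d^\varphi,\nabla v^\varphi)\\
&+2(1-\kappa)\big(\varphi\,\mathbb Ce(u),\,d^\varphi e(v^u)+v^\varphi e(d^u)\big)\\
&+\big([\tfrac1\varepsilon+\eta+(1-\kappa)\mathbb Ce(u):e(u)]\,d^\varphi,v^\varphi\big).
\end{aligned}\tag{2.2}$$

### 2.2. The State Equation

We rely on the following published estimates. Each concerns a single linear problem without an obstacle or a penalty term.

**Proposition 2.1.**

(i) ([9, Theorem 1.1 and Proposition 1.2]) *There is $p_1>2$ with the following property. For every measurable $a$ with $\kappa\le a\le g(M)$ and every $t\in[2,p_1]$, the map $u\mapsto(a\mathbb Ce(u),e(\cdot))$ is an isomorphism from $W_D^{1,t}$ onto $W_D^{-1,t}:=(W_D^{1,t'})^*$. Its inverse is bounded independently of $a$.*

(ii) (the main theorem of [6], for constant coefficients) *There is $s_1>0$ with the following property. If $0<\sigma\le s_1$ and $u\in V_u$ satisfies $|(\mathbb Ce(u),e(v))|\le L\|v\|_{H^{1-\sigma}}$ for all $v\in V_u$, then $\|u\|_{H^{1+\sigma}}\le c_\sigma L$.*

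(iii) ([4, Section 4.4.3]) *For $1<r<4/3$ and $h\in L^r$, the weak solution $\varphi\in H^1$ of $-\Delta\varphi+\varphi=h$, $\partial_n\varphi=0$ satisfies $\|\varphi\|_{W^{2,r}}\le c\|h\|_{L^r}$.*

We now set

$$s_0=\min\{s_1,\,1-2/p_1,\,1/4\},\qquad p_0=2/(1-s_0),$$

so that $p<p_0\le p_1$. The traces of $W^{1,p_0'}$ and of $H^{1-s_0}$ are bounded into $L^2(\Gamma)$.

With $w=\varphi-\varphi^-$, $\lambda=\gamma(w^+)^3$ and $f=f(\mathbf u)$, the constraint in (NLP$^\gamma$) splits into

$$(g(\varphi)\mathbb Ce(u),e(v))=(q,v)_Q\qquad\forall v\in V_u,\tag{2.3}$$

$$\varepsilon(\nabla\varphi,\nabla v)+(\lambda,v)=(f,v)\qquad\forall v\in V_\varphi.\tag{2.4}$$

By (iii), every solution has $\varphi\in W_\varphi\subset W^{1,p}$ and $\partial_n\varphi=0$. This justifies the test functions below, but gives no bound uniform in $\gamma$.

**Lemma 2.2.** *Let $\mathbf u$ solve (2.3)–(2.4) with $\|q\|_Q\le K$. Then $|\varphi|\le M$ and*

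$$\|f\|_{L^r}+\|\varphi\|_{H^1}+\gamma\|w^+\|_{L^4}^4+\|u\|_{H^{1+s_0}}\le C,$$

*where $C$ depends on $K$ and the data but not on $\gamma$. If $\partial_n\varphi^-\ge0$ on $\partial\Omega$, then also $\|\varphi\|_{W_\varphi}\le C$.*

*Proof.* Test (2.4) with $v=\varphi-\max\{-M,\min\{\varphi,M\}\}$. Where $v\neq0$, the functions $\varphi$, $\varphi-1$ and $w$ all have the sign of $v$, so $fv<0\le\lambda v$ there. Since $(\nabla\varphi,\nabla v)\ge0$, this forces $v=0$, that is, $|\varphi|\le M$.

Proposition 2.1(i) with $a=g(\varphi)$ now bounds $u$ in $W^{1,p_0}$, and hence $f$ in $L^r$. Testing (2.4) with $w$ gives

$$\varepsilon(\nabla\varphi,\nabla\varphi-\nabla\varphi^-)+\gamma\|w^+\|^4_{L^4}=(f,w)\le 2M\|f\|_{L^1},$$

which bounds $\|\varphi\|_{H^1}$ and $\gamma\|w^+\|_{L^4}^4$.

Next, test (2.3) with $v/a$, where $v\in V_u$. The product rule yields

$$(\mathbb Ce(u),e(v))=(q,v/a)_Q+(\mathbb Ce(u)\nabla a,\,v/a).$$

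We have $a\ge\kappa$, $\|\nabla a\|\le C$ and $H^{1-s_0}\hookrightarrow L^{2/s_0}$. By Hölder's inequality with $\frac1{p_0}+\frac12+\frac{s_0}2=1$, the right-hand side is at most $C\|v\|_{H^{1-s_0}}$ in modulus. So Proposition 2.1(ii) bounds $u$ in $H^{1+s_0}$.

Finally, let $\partial_n\varphi^-\ge0$ and test (2.4) with $v=(\lambda+\delta)^{r-1}$, where $\delta>0$. This is a positive, nondecreasing $C^1$ function of $w$. Hence $(\nabla w,\nabla v)\ge0$, and Green's formula gives $(\nabla\varphi^-,\nabla v)\ge-(\Delta\varphi^-,v)$. Therefore

$$(\lambda,v)\le(f+\varepsilon\Delta\varphi^-,v).$$

Letting $\delta\to0$ and applying Hölder's inequality, we find $\|\lambda\|_{L^r}\le\|f+\varepsilon\Delta\varphi^-\|_{L^r}\le C$. Proposition 2.1(iii) with $h=\varphi+(f-\lambda)/\varepsilon$ completes the proof. □

For the states $\mathbf u_\gamma$ under consideration, we keep the standing hypothesis of [8, Assumption 2.3]. In [8] it is secured by taking the viscosity $\eta$ large.

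**Assumption 2.3.** There is $\beta>0$, independent of $\gamma$, such that $\langle A'(\mathbf u_\gamma)\mathbf v,\mathbf v\rangle\ge\beta\|\mathbf v\|_V^2$ for all $\mathbf v\in V$.

## 3. The Limit of the First Order Necessary Conditions

The optimality system of (NLP$^\gamma$), with adjoint state $\mathbf z_\gamma\in V$, is

$$\begin{aligned}
A(\mathbf u_\gamma)+\lambda_\gamma&=Bq_\gamma, &\lambda_\gamma&=R(\gamma;\varphi_\gamma),\\
A'(\mathbf u_\gamma)^*\mathbf z_\gamma+\mu_\gamma&=u_\gamma-u_d, &\mu_\gamma&=R'(\gamma;\varphi_\gamma)\theta_\gamma,\\
B^*\mathbf z_\gamma+\alpha q_\gamma&=0, &\theta_\gamma&=z_\gamma^\varphi .
\end{aligned}\tag{FON$^\gamma$}$$

It holds at every local minimizer. This fact is the starting point in [8], and we verify it in Lemma 3.2 for completeness. The C-stationarity system of the limit problem, with $\bar\lambda,\bar\mu\in V_\varphi^*$, is

$$\begin{gathered}
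A(\bar{\mathbf u})+\bar\lambda=B\bar q,\qquad \bar\lambda\ge0,\qquad\bar\varphi\le\varphi^-,\\
A'(\bar{\mathbf u})^*\bar{\mathbf z}+\bar\mu=\bar u-u_d,\qquad B^*\bar{\mathbf z}+\alpha\bar q=0,\qquad\bar\theta=\bar z^\varphi,\\
\langle\bar\lambda,\bar\varphi-\varphi^-\rangle=\langle\bar\mu,\bar\varphi-\varphi^-\rangle=\langle\bar\lambda,\bar\theta\rangle=0,\qquad\langle\bar\mu,\bar\theta\rangle\ge0.
\end{gathered}\tag{FON$^{\rm VI}$}$$

**Theorem 3.1.** *In the setting of Section 2.1, consider a sequence of solutions of* (FON$^\gamma$) *with $\gamma\to\infty$, for instance local minimizers of* (NLP$^\gamma$) *with their multipliers. Let Assumption 2.3 hold, and let $q_\gamma$ be convergent, or merely bounded, in $Q$. Then, along a subsequence,*

$$\begin{gathered}
q_\gamma\to\bar q\ \text{ in }Q,\qquad\mathbf u_\gamma\to\bar{\mathbf u}\ \text{ in }V,\qquad u_\gamma\to\bar u\ \text{ in }W_u,\qquad\lambda_\gamma\to\bar\lambda\ \text{ in }V_\varphi^*,\\
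\mathbf z_\gamma\rightharpoonup\bar{\mathbf z}\ \text{ in }V,\qquad\theta_\gamma\rightharpoonup\bar\theta\ \text{ in }V_\varphi,\qquad\mu_\gamma\rightharpoonup\bar\mu\ \text{ in }V_\varphi^*,
\end{gathered}$$

*and every such limit satisfies* (FON$^{\rm VI}$). *If $\partial_n\varphi^-\ge0$ on $\partial\Omega$, then moreover $\varphi_\gamma\rightharpoonup\bar\varphi$ in $W_\varphi$.*

*Proof.* Write $A_\gamma=A'(\mathbf u_\gamma)$ and $w_\gamma=\varphi_\gamma-\varphi^-$, and put $m_\gamma=3\gamma(w_\gamma^+)^2\ge0$. Then

$$3\lambda_\gamma=m_\gamma w_\gamma,\qquad\mu_\gamma=m_\gamma\theta_\gamma.\tag{3.1}$$

*Step 1: Compactness.* Testing the adjoint equation with $\mathbf z_\gamma$ gives

$$\langle A_\gamma\mathbf z_\gamma,\mathbf z_\gamma\rangle+\langle\mu_\gamma,\theta_\gamma\rangle=(u_\gamma-u_d,z_\gamma^u).\tag{3.2}$$

As $\langle\mu_\gamma,\theta_\gamma\rangle\ge0$, Assumption 2.3 and Lemma 2.2 bound $\mathbf z_\gamma$ in $V$. By Lemma 2.2 and compact embeddings, we may select a subsequence such that

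- $\mathbf z_\gamma\rightharpoonup\bar{\mathbf z}$ in $V$, and hence $q_\gamma=-\alpha^{-1}z^u_\gamma|_\Gamma\to\bar q$ in $Q$;
- $u_\gamma\to\bar u$ in $H^{1+s}$, and hence in $W_u$;
- $\varphi_\gamma\to\bar\varphi$ weakly in $V_\varphi$, almost everywhere, and in $L^t$ for all $t<\infty$.

If $\partial_n\varphi^-\ge0$, the bound in $W_\varphi$ also gives $\varphi_\gamma\rightharpoonup\bar\varphi$ in that space.

From $\|w_\gamma^+\|^4_{L^4}\le C/\gamma$ we get $\bar w:=\bar\varphi-\varphi^-\le0$. Consequently $\lambda_\gamma(\varphi_\gamma-\bar\varphi)\ge0$ pointwise, and testing (2.4) with $\varphi_\gamma-\bar\varphi$ yields

$$\varepsilon\|\nabla(\varphi_\gamma-\bar\varphi)\|^2\le(f(\mathbf u_\gamma),\varphi_\gamma-\bar\varphi)-\varepsilon(\nabla\bar\varphi,\nabla(\varphi_\gamma-\bar\varphi))\to0.$$

Thus $\mathbf u_\gamma\to\bar{\mathbf u}$ in $V$.

*Step 2: The equations.* The functions $\varphi_\gamma$ and $g(\varphi_\gamma)$ converge boundedly almost everywhere, and $e(u_\gamma)$ converges in $L^p$. So $\varphi_\gamma\mathbb Ce(u_\gamma)$ and $g(\varphi_\gamma)\mathbb Ce(u_\gamma)$ converge in $L^p$, while $\mathbb Ce(u_\gamma):e(u_\gamma)$ and $f(\mathbf u_\gamma)$ converge in $L^r$. Since $H^1\hookrightarrow L^t$ for all $t<\infty$, Hölder's inequality and dominated convergence show, with $\bar A=A'(\bar{\mathbf u})$, that

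$$A(\mathbf u_\gamma)\to A(\bar{\mathbf u})\quad\text{and}\quad A_\gamma\mathbf v\to\bar A\mathbf v\qquad\text{in }V^*,\ \text{ for each }\mathbf v\in V.$$

By symmetry, $\langle A_\gamma\mathbf z_\gamma,\mathbf v\rangle=\langle A_\gamma\mathbf v,\mathbf z_\gamma\rangle\to\langle\bar A\bar{\mathbf z},\mathbf v\rangle$. The state and adjoint equations therefore give $\lambda_\gamma\to\bar\lambda\ge0$ and $\mu_\gamma\rightharpoonup\bar\mu$ in $V_\varphi^*$, and the first two lines of (FON$^{\rm VI}$) follow.

Furthermore, $\langle A_\gamma(\mathbf z_\gamma-\bar{\mathbf z}),\mathbf z_\gamma-\bar{\mathbf z}\rangle\ge0$ means that

$$\langle A_\gamma\mathbf z_\gamma,\mathbf z_\gamma\rangle\ge\langle A_\gamma\bar{\mathbf z},2\mathbf z_\gamma-\bar{\mathbf z}\rangle\to\langle\bar A\bar{\mathbf z},\bar{\mathbf z}\rangle.$$

Inserting this into (3.2), we obtain

$$\limsup_{\gamma\to\infty}\,\langle\mu_\gamma,\theta_\gamma\rangle\le(\bar u-u_d,\bar z^u)-\langle\bar A\bar{\mathbf z},\bar{\mathbf z}\rangle=\langle\bar\mu,\bar\theta\rangle.\tag{3.3}$$

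*Step 3: Complementarity.* For every $t\in\mathbb R$, (3.1) gives

$$0\le\int_\Omega m_\gamma(\theta_\gamma+tw_\gamma)^2\,dx=\langle\mu_\gamma,\theta_\gamma\rangle+2t\langle\mu_\gamma,w_\gamma\rangle+3t^2\langle\lambda_\gamma,w_\gamma\rangle.$$

By (3.3) and the strong convergence of $w_\gamma$ in $V_\varphi$,

$$0\le\langle\bar\mu,\bar\theta\rangle+2t\langle\bar\mu,\bar w\rangle+3t^2\langle\bar\lambda,\bar w\rangle\qquad\forall t\in\mathbb R.$$

The coefficient of $t^2$ is not positive, because $\bar\lambda\ge0$ and $\bar w\le0$. So this polynomial is a non-negative constant:

$$\langle\bar\lambda,\bar w\rangle=\langle\bar\mu,\bar w\rangle=0,\qquad\langle\bar\mu,\bar\theta\rangle\ge0.$$

By (3.1) again, $3\langle\lambda_\gamma,\theta_\gamma\rangle=\langle\mu_\gamma,w_\gamma\rangle$. Both sides pair a strongly convergent sequence with a weakly convergent one, so $3\langle\bar\lambda,\bar\theta\rangle=\langle\bar\mu,\bar w\rangle=0$. This is the last line of (FON$^{\rm VI}$).

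The argument applies to every subsequence, and hence to every limit of the stated kind. □

It remains to record why local minimizers are covered.

**Lemma 3.2.** *Let $(q_\gamma,\mathbf u_\gamma)$ be a local minimizer of* (NLP$^\gamma$) *in $Q\times V$ with $A'(\mathbf u_\gamma)$ coercive. Then* (FON$^\gamma$) *holds with suitable multipliers.*

*Proof.* Let

$$Y=W_D^{1,p}\times\{\varphi\in W_\varphi:\partial_n\varphi=0\},\qquad Z=W_D^{-1,p}\times L^r.$$

Then $\mathbf u_\gamma\in Y$, and $F=A+R(\gamma;\cdot)\colon Y\to Z$ is of class $C^1$. Up to terms bounded in $Z$ by $c\|d^\varphi\|_{L^\infty}$, which are compact on $Y$, the derivative $F'(\mathbf u_\gamma)$ maps $\mathbf d$ to

$$\Big((g(\varphi_\gamma)\mathbb Ce(d^u),e(\cdot)),\ \ \varepsilon(-\Delta+1)d^\varphi+2(1-\kappa)\varphi_\gamma\mathbb Ce(u_\gamma):e(d^u)\Big).$$

This triangular operator is an isomorphism by Proposition 2.1(i) and (iii). Moreover, $F'(\mathbf u_\gamma)$ is coercive on $V$ and thus injective. By the Fredholm alternative, it is an isomorphism from $Y$ onto $Z$.

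The implicit function theorem now provides a $C^1$ branch of states near $q_\gamma$. Its derivative $\mathbf d$ in a direction $h\in Q$ solves $F'(\mathbf u_\gamma)\mathbf d=Bh$. Define $\mathbf z_\gamma\in V$ by the Lax–Milgram lemma through $F'(\mathbf u_\gamma)^*\mathbf z_\gamma=u_\gamma-u_d$. Minimality gives

$$0=(u_\gamma-u_d,d^u)+\alpha(q_\gamma,h)_Q=(B^*\mathbf z_\gamma+\alpha q_\gamma,h)_Q\qquad\forall h\in Q.$$

The remaining equations in (FON$^\gamma$) are definitions. □

## 4. Two Examples

In both examples, $\Omega=(0,1)^2$, $\Gamma_D$ is one closed side, $u_d=0$, $\varepsilon\le1/2$, and $\eta\ge0$ is arbitrary. Take $q_\gamma=0$ and $u_\gamma=0$, and let $\varphi_\gamma$ be the unique solution of the strongly monotone equation (2.4). The cost is zero, so these points are global minimizers. Assumption 2.3 holds by (2.2) and Korn's inequality.

**Example 4.1 (The boundary condition on $\varphi^-$).** Let $\varphi^-(x)=x_1(1-x_1)$. Then $\partial_n\varphi^-=-1$ on the union $\Sigma$ of the two vertical sides, and $\partial_n\varphi^-=0$ on the other two. Green's formula gives

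$$-\langle A(0,\varphi^-),(0,v)\rangle=\int_\Omega\Big(\frac{1-\varphi^-}{\varepsilon}-2\varepsilon\Big)v\,dx+\varepsilon\int_\Sigma v\,dS\ge0\qquad\text{for }v\ge0.$$

Thus $\varphi^-$ solves the limiting obstacle problem. For $\bar u=0$ that problem is strictly convex, so Theorem 3.1 gives $\bar\varphi=\varphi^-$.

On the other hand, $\partial_n\varphi_\gamma=0$ for every $\gamma$, and $\partial_n\colon W^{2,r}\to L^r(\partial\Omega)$ is weakly continuous. Hence no subsequence of $\varphi_\gamma$ converges weakly in $W^{2,r}$, for any $r>1$.

The assumption $\varphi^-\in W_\varphi$ alone is therefore insufficient for the $W_\varphi$ convergence in [8, Theorem 3.1]. The condition $\partial_n\varphi^-\ge0$ is natural for the model. It holds for constant $\varphi^-$, and it passes to the next time step, since weak convergence in $W_\varphi$ gives $\partial_n\bar\varphi=0$.

**Example 4.2 (The set where the constraint is violated).** To obtain $\langle\bar\lambda,\bar\theta\rangle=0$, the proof in [8] asserts that the measure of $\{\varphi_\gamma>\varphi^-\}$ tends to zero. For $\varphi^-\equiv1/2$, however, $\varphi_\gamma\equiv1/2+t_\gamma$, where $t_\gamma>0$ solves

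$$\Big(\frac1\varepsilon+\eta\Big)t_\gamma+\gamma t_\gamma^3=\frac1{2\varepsilon}.$$

The set in question is then all of $\Omega$ for every $\gamma$. Step 3 above needs no information on this set.

## References

[1] A. Ahmad Ali, K. Deckelnick, and M. Hinze, *Global minima for optimal control of the obstacle problem*, ESAIM Control Optim. Calc. Var., 26 (2020), Art. 64. Cited with the numbering of arXiv:1810.08556.

[2] B. Bourdin, G. A. Francfort, and J.-J. Marigo, *Numerical experiments in revisited brittle fracture*, J. Mech. Phys. Solids, 48 (2000), pp. 797–826.

[3] H. Brezis and W. A. Strauss, *Semi-linear second-order elliptic equations in $L^1$*, J. Math. Soc. Japan, 25 (1973), pp. 565–590.

[4] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

[5] K. Gröger, *A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations*, Math. Ann., 283 (1989), pp. 679–687.

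[6] R. Haller-Dintelmann, H. Meinlschmidt, and W. Wollner, *Higher regularity for solutions to elliptic systems in divergence form subject to mixed boundary conditions*, Ann. Mat. Pura Appl., 198 (2019), pp. 1227–1241.

[7] A. Hehl, *Optimal Control Governed by a Regularized Fracture Propagation Model: Optimality Conditions and Numerical Methods*, Dissertation, Universität Bonn, 2026.

[8] A. Hehl, M. Mohammadi, I. Neitzel, and W. Wollner, *Optimizing fracture propagation using a phase-field approach*, in Non-Smooth and Complementarity-Based Distributed Parameter Systems, Birkhäuser, 2022. Statements and numbering refer to the preprint version.

[9] R. Herzog, C. Meyer, and G. Wachsmuth, *Integrability of displacement and stresses in linear and nonlinear elasticity with mixed boundary conditions*, J. Math. Anal. Appl., 382 (2011), pp. 802–813.

[10] C. Meyer, A. Rademacher, and W. Wollner, *Adaptive optimal control of the obstacle problem*, SIAM J. Sci. Comput., 37 (2015), pp. A918–A945.

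[11] I. Neitzel, T. Wick, and W. Wollner, *An optimal control problem governed by a regularized phase-field fracture propagation model*, SIAM J. Control Optim., 55 (2017), pp. 2271–2288.

[12] I. Neitzel, T. Wick, and W. Wollner, *An optimal control problem governed by a regularized phase-field fracture propagation model. Part II: The regularization limit*, SIAM J. Control Optim., 57 (2019), pp. 1672–1690.

[13] A. Schiela and D. Wachsmuth, *Convergence analysis of smoothing methods for optimal control of stationary variational inequalities with control constraints*, ESAIM Math. Model. Numer. Anal., 47 (2013), pp. 771–787.
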